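\pdfoutput=1
\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}

\title{A Split-and-Merge Proof of the Cardinality Bound\\ for the Binary-Source Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the information bottleneck, a representation $U$ of a source $X$ is chosen to maximize $I(U;Y)$ under a bound on $I(U;X)$. Tang and Chen recently proved that a binary $U$ attains this maximum whenever $X$ is binary and $Y$ is finite. We give a shorter and more direct proof of their theorem. If $U$ has three distinct posteriors, we split a little of the middle one and merge a little of a neighboring pair. A mean value theorem shows that this can be done so that $I(U;X)$ stays fixed while $I(U;Y)$ increases. The only exceptions are the channels for which $I(U;Y)$ is proportional to $I(U;X)$, and for these the theorem is immediate. No separating hyperplane or Lagrangian duality is needed.
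\end{abstract}

\section{Introduction}
\label{sec: introduction}

The information bottleneck (IB) \cite{tishby} asks how much of the information that a source $X$ carries about a target $Y$ can survive compression of $X$. For $X$ and $Y$ on finite alphabets and a rate $R \geq 0$, the answer is the IB function
\begin{equation}
\label{eq: IB}
    F(R) = \max \big\{ I(U;Y): U \leftrightarrow X \leftrightarrow Y, \ I(U;X) \leq R \big\},
\end{equation}
where the representation $U$ may have any finite alphabet $\mathcal{U}$.

Witsenhausen and Wyner \cite{ww} proved that $|\mathcal{X}|+1$ symbols are enough to attain $F(R)$. Benger, Asoodeh and Chen \cite{benger} showed, using Hamming channels, that this many can be necessary for each $|\mathcal{X}| \geq 3$.

Tang and Chen \cite{tangchen} settled the remaining case: two symbols are enough when $|\mathcal{X}|=2$. Their proof, the only one we know of, argues through the dual problem. It constructs a separating hyperplane, establishes sign and nondegeneracy conditions on its coefficients, and deduces that the posteriors of an optimal $U$ all minimize one auxiliary function. It then shows that this function is constant or has at most two minimizers, using the concavity of a curvature ratio $r$ and the identity theorem for polynomials.

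This paper proves the same theorem by improving $U$ directly.
\begin{itemize}[leftmargin=*]
    \item The hyperplane, the analysis of its coefficients, and the count of minimizers (Steps 2 and 4 of \cite{tangchen}) are replaced by a one-paragraph exchange argument (Section \ref{sec: exchange}).
    \item The proof is self-contained. Beyond one-variable calculus and the definition of mutual information, it uses only the fact that a compact subset of $\R^3$ has a compact convex hull.
\end{itemize}

The idea is as follows. Splitting a posterior into two gains $r(\xi)$ units of $I(U;Y)$ per unit of $I(U;X)$, for some $\xi$ between the two new posteriors. Merging reverses this. Given three posteriors, the two merges of neighbors have prices $r(\xi_1)$ and $r(\xi_2)$. Now split the middle posterior into exactly the points $\xi_1$ and $\xi_2$. If $r$ is strictly concave, this split gains more than the cheaper merge loses.

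Several ingredients come from earlier work. The description of $U$ by its posteriors is that of \cite{ww}. From \cite{tangchen} we take the formula for $r$ and its concavity, the attention to the middle of three points, and the use of the intermediate value theorem in the degenerate case. The function $r$ is also known as a squared maximal correlation \cite{agkn} and as a Le Cam divergence \cite[Appendix~B]{pw}. The mean value theorem we need is a case of one due to Mercer \cite{mercer}, and merging and splitting symbols are familiar operations in the construction of polar codes \cite{talvardy}. Our contribution is the exchange argument.

Section \ref{sec: setup} fixes notation and states the theorem. Two short lemmas are proved in Section \ref{sec: preliminaries} and combined in Section \ref{sec: proof}. Section \ref{sec: discussion} closes with some remarks.

\section{Problem Setup and Main Result}
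\label{sec: setup}

Logarithms are natural. We use the following notation.
\begin{itemize}
    \item $\mathcal{X} = \{0,1\}$ and $p = P(X=1)$. We assume $0<p<1$, since a constant $U$ is optimal when $X$ is constant.
    \item $w_x(y) = P(Y=y|X=x)$ and $f_y(q) = (1-q)w_0(y) + q w_1(y)$. We discard outputs $y$ of probability zero, so that $f_y > 0$ on $(0,1)$.
    \item $h(q) = -q \log q - (1-q)\log(1-q)$ and $g(q) = -\sum_y f_y(q) \log f_y(q)$ are the input and output entropies when the input is $\mathrm{Bern}(q)$. Both are continuous on $[0,1]$ and smooth on $(0,1)$, with $h''(q) = -1/(q(1-q))$.
    \item $r(q) = g''(q)/h''(q)$ for $0<q<1$.
    \item $\delta_q$ is the unit mass at $q$. For a finitely supported signed measure $\mu = \sum_j m_j \delta_{q_j}$ and a function $\varphi$, we write $\mu[\varphi] = \sum_j m_j \varphi(q_j)$.
\end{itemize}

\begin{theorem}[Tang and Chen \cite{tangchen}]
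\label{thm: main}
If $X$ is binary and $Y$ is finite, then for every $R \geq 0$ some $U$ with $|\mathcal{U}| \leq 2$ attains the maximum in \eqref{eq: IB}.
\end{theorem}

\section{Preliminaries}
\label{sec: preliminaries}

\begin{lemma}[{Curvature ratio; cf.\ \cite[Section~4.3]{tangchen}}]
\label{lem: ratio}
On $(0,1)$, the function $r$ is strictly concave or constant.
\end{lemma}

\begin{proof}
Suppress the index $y$ and put $d = w_1 - w_0$. Then $g'' = -\sum_y d^2/f$, while $qd = f - w_0$ and $(1-q)d = w_1 - f$. Since $w_0$, $w_1$ and $f$ each sum to $1$,
\[
r = \sum_y \frac{(f-w_0)(w_1-f)}{f} = 1 - \sum_y \frac{w_0 w_1}{f}.
\]
As $f$ is positive and affine in $q$, each term $w_0w_1/f$ is strictly convex or constant.
\end{proof}

For $0 \leq a < m < b \leq 1$, write $m = \theta a + (1-\theta) b$. The \emph{split of $m$ into $a$ and $b$} is the signed measure
\[
\sigma = c\,\big(\theta \delta_a + (1-\theta)\delta_b - \delta_m\big),
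\]
where $c>0$ is chosen so that $\sigma[h] = -1$. This is possible because $h$ is strictly concave. A split has total mass zero and first moment zero. We call $-\sigma$ a \emph{merge} of $a$ and $b$.

\begin{lemma}[Mean value theorem; cf.\ \cite{mercer}]
\label{lem: mvt}
The split $\sigma$ satisfies $\sigma[g] = -r(\xi)$ for some $\xi \in (a,b)$.
\end{lemma}

\begin{proof}
Let $\lambda = -\sigma[g]$ and $\varphi = g - \lambda h$. Then $\sigma[\varphi] = 0$, so $\varphi$ is neither strictly convex nor strictly concave on $[a,b]$. Hence the continuous function $\varphi'' = h'' \cdot (r - \lambda)$ vanishes at some $\xi \in (a,b)$, and there $r(\xi) = \lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm: main}}
\label{sec: proof}

\subsection{Step 1: Passing to Posteriors}

A representation $U$ has posteriors $q_u = P(X=1|U=u)$, whose law $\mu = \sum_u P_U(u) \delta_{q_u}$ has mean $p$. The Markov condition gives $P(Y=y|U=u) = f_y(q_u)$, so
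\begin{equation}
\label{eq: informations}
    I(U;X) = h(p) - \mu[h], \qquad I(U;Y) = g(p) - \mu[g].
\end{equation}
Conversely, every finitely supported law $\mu$ on $[0,1]$ with mean $p$ comes from a representation with one symbol per atom: take $U \sim \mu$ and, given $U$, let $X \sim \mathrm{Bern}(U)$.

Thus \eqref{eq: IB} asks us to minimize $\mu[g]$ over such laws, subject to $\mu[h] \geq h(p) - R$. A minimizer exists: the convex hull of the compact curve $\{(q,h(q),g(q)) : 0 \leq q \leq 1\}$ is compact, and the constraints select a closed subset of it, which is nonempty because $\delta_p$ is feasible. Fix a minimizer $\mu$. By Lemma \ref{lem: ratio}, there are two cases.

\subsection{Step 2: The Exchange When $r$ Is Strictly Concave}
\label{sec: exchange}

It suffices to show that $\mu$ has at most two atoms. Suppose that $q_1 < q_2 < q_3$ are atoms of $\mu$. For $i = 1,2$, let $\sigma_i$ be the split of $(q_i + q_{i+1})/2$ into $q_i$ and $q_{i+1}$. Lemma \ref{lem: mvt} gives
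\[
\sigma_i[g] = -r(\xi_i), \qquad q_1 < \xi_1 < q_2 < \xi_2 < q_3.
\]
Let $\sigma$ be the split of $q_2$ into $\xi_1$ and $\xi_2$. By the same lemma, $\sigma[g] = -r(\xi)$ with $\xi_1 < \xi < \xi_2$. Strict concavity gives $r(\xi) > r(\xi_i)$ for at least one $i$. For this $i$, set
\[
\mu' = \mu + \varepsilon (\sigma - \sigma_i).
\]
The perturbation removes mass only from the atoms $q_1, q_2, q_3$ of $\mu$. So, for small $\varepsilon > 0$, $\mu'$ is a finitely supported law with mean $p$. It satisfies
\[
\mu'[h] = \mu[h], \qquad \mu'[g] = \mu[g] - \varepsilon \big(r(\xi) - r(\xi_i)\big) < \mu[g],
\]
which contradicts the minimality of $\mu$.

\subsection{Step 3: The Case of Constant $r$}

If $r \equiv \lambda$, then $g - \lambda h$ is affine on $[0,1]$, and \eqref{eq: informations} gives $I(U;Y) = \lambda I(U;X)$ for every $U$. It therefore suffices to find a binary $U$ with the same value of $I(U;X)$ as $\mu$. Let $U$ be the output of a binary symmetric channel with input $X$. As the crossover probability moves from $0$ to $1/2$, $I(U;X)$ moves continuously from $h(p)$ to $0$, so it takes the required value. This proves Theorem \ref{thm: main}. \hfill $\blacksquare$

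\section{Discussion and Conclusion}
\label{sec: discussion}

Two symbols suffice for a binary source because a third posterior allows a profitable exchange, unless all exchanges break even. We add two remarks, neither of which is needed for the proof.

\begin{itemize}[leftmargin=*]
    \item \emph{All optimizers.} The proof of Lemma \ref{lem: ratio} shows that $r$ is constant exactly when every output $y$ has $w_0(y)w_1(y) = 0$ or $w_0(y) = w_1(y)$. This means that each output either reveals $X$ or says nothing about it, as in an erasure channel. For all other channels, Step 2 shows that \emph{every} optimal $U$ has at most two distinct posteriors. The optimal law $\mu$ is then unique. Indeed, the average of two optimal laws is optimal, so both are supported on a common set of at most two points, and there the mean $p$ determines the law.

    \item \emph{Larger sources.} Step 2 needs $q_2$ to lie on the segment between $\xi_1$ and $\xi_2$. When $|\mathcal{X}| \geq 3$, posteriors need not be collinear, and the ratio of curvatures depends on a direction as well as a point. The examples of \cite{benger} show that the bound $|\mathcal{U}| \leq |\mathcal{X}|$ itself fails in that setting.
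\end{itemize}

\begin{thebibliography}{9}

\bibitem{tishby}
N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Annual Allerton Conference on Communication, Control, and Computing}, 1999, pp.~368--377.

\bibitem{ww}
H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Transactions on Information Theory}, vol.~21, no.~5, pp.~493--501, 1975.

\bibitem{benger}
E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' in \emph{Proc. IEEE International Symposium on Information Theory (ISIT)}, 2023, pp.~1478--1483.

\bibitem{tangchen}
D.~Tang and J.~Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627, 2026.

\bibitem{agkn}
V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.

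\bibitem{pw}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' arXiv:1508.06025, 2015.

\bibitem{mercer}
A.~McD. Mercer, ``Some new inequalities involving elementary mean values,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~229, pp.~677--681, 1999.

\bibitem{talvardy}
I.~Tal and A.~Vardy, ``How to construct polar codes,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~10, pp.~6562--6582, 2013.

\end{thebibliography}

\end{document}
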